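# THE EXACT RECOVERY WINDOW OF ROBUST GRAPH DICTIONARY LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph dictionary learning explains a collection of graphs by a few atoms, without knowing how their nodes correspond. To cope with structural noise, Liu et al. (2023) introduced RGDL, whose loss is a minimax Gromov–Wasserstein discrepancy with a robustness radius $\epsilon$. However, it has not been shown that any radius makes RGDL return the atoms that generated the data. This paper studies the question for $K$ unlabeled copies of each of several random graphs $G(n,q)$, with every node pair flipped with probability $\rho<1/2$. We prove that the global minimizers recover the atoms, clusters and node correspondences without error when $\epsilon$ lies in a bounded window, and fail outside it. The window opens at $\rho/(1-2\rho)$. For large atoms and $\log n\ll K\ll n/\log^4n$, it closes at $\sqrt{Kq(1-q)(1-\rho)/\rho}$. Both constants are asymptotically sharp. Confining the atoms to $[0,1]$ removes the upper threshold.

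## 1 INTRODUCTION

Graph dictionary learning (GDL) represents each graph by a convex combination of atoms and measures the fit with the Gromov–Wasserstein discrepancy (GWD) (Vincent-Cuaz et al., 2021). Its robust version, RGDL, lets an adversary move each entry of an observed matrix by at most $\epsilon$ after the transport plan has been chosen (Liu et al., 2023).

Although Liu et al. analyze this discrepancy and a solver for it, their evidence that RGDL removes noise is experimental. The dependence on the radius is not monotone: in one experiment, the clustering score is $0.052$ at $\epsilon=0.01$, $0.950$ at $\epsilon=10$, and $0.728$ at $\epsilon=30$. This raises a basic question. *For which radii is the true dictionary the solution of RGDL?*

**Contributions.** We answer the question for adjacency matrices under random edge flips. The radii that give exact recovery form an interval, so a constant fraction of wrong edges can be removed completely. We locate the left endpoint exactly, and the right endpoint sharply for large atoms. Even for atoms of the correct size, recovery fails beyond a radius of order $\sqrt n$. We also describe the failure on both sides: small radii, including GDL, give faded atoms, and large radii give inflated atoms. Finally, we show that a box constraint prevents the second failure. To our knowledge, these are the first exact recovery results for Gromov–Wasserstein dictionary learning under a constant rate of edge noise.

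Sec. 2 sets up the model. Sec. 3 describes the window and Sec. 4 the solutions outside it. Sec. 5 discusses related work. All proofs are in the appendix.

## 2 PRELIMINARY

### 2.1 ROBUST GROMOV–WASSERSTEIN DISCREPANCY

**Notation.** We write $[\![n]\!]=\{1,\dots,n\}$. For a matrix, $\|\cdot\|$ is the root mean square of its entries, with inner product $\langle\cdot,\cdot\rangle$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the mean and the maximum of the absolute entries, and $\|\cdot\|_F$ is the unnormalized Frobenius norm. Scalars are added to matrices entrywise, and $\odot$ is the entrywise product. "With high probability" (w.h.p.) refers to $n\to\infty$.

**The discrepancy.** All node weights are uniform. Let $\mathbf U\in\mathbb R^{N\times N}$ and $\mathbf C\in\mathbb R^{n\times n}$ be symmetric. A *plan* $\mathbf T$ is a coupling of the uniform laws on $[\![N]\!]$ and $[\![n]\!]$. The squared robust discrepancy is the minimum over $\mathbf T$ of

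$$\phi_\epsilon(\mathbf U,\mathbf C,\mathbf T)=\max_{\mathbf E=\mathbf E^\top,\ \|\mathbf E\|_\infty\le\epsilon}\ \sum_{x,x',i,j}(U_{xx'}-C_{ij}-E_{ij})^2T_{xi}T_{x'j}.$$

The case $\epsilon=0$ gives $\mathrm{GWD}^2(\mathbf U,\mathbf C)$. Substituting the maximizer found by Liu et al. (2023, Theorem 1) yields

$$\phi_\epsilon=\phi_0+2\epsilon\|\mathbf V-\mathbf C\|_1+\epsilon^2,\qquad \mathbf V=n^2\,\mathbf T^\top\mathbf U\mathbf T,\tag{1}$$

where $\phi_0=\|\mathbf U\|^2-2\langle\mathbf V,\mathbf C\rangle+\|\mathbf C\|^2$.

### 2.2 DICTIONARY LEARNING FROM NOISY COPIES

**Data.** Fix $M\ge1$, $q\in(0,1)$ and $\rho\in(0,\frac12)$, and put $v=q(1-q)$ and $\kappa=\rho/(1-\rho)$. The *templates* $\mathbf A^1,\dots,\mathbf A^M$ are adjacency matrices of independent $G(n,q)$ graphs. Each has $K$ copies, where $K/\log n\to\infty$ and $K\le n^{O(1)}$. Graph $k\in[\![MK]\!]$ has class $m_k$ and adjacency matrix

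$$\mathbf C^k=\mathbf A^{m_k}+\mathbf S^{m_k}\odot\mathbf Z^k,\qquad \mathbf S^m=1-2\mathbf A^m.$$

The flip matrices $\mathbf Z^k$ are independent $G(n,\rho)$ adjacency matrices. The classes are hidden, and each graph may be relabeled arbitrarily. Relabeling only permutes the columns of the plans, so we omit it from the notation. Let $\hat\rho^m_{ij}$ be the fraction of copies in class $m$ whose pair $\{i,j\}$ is flipped.

**Objective.** The atom size $N$ is any multiple of $n$. Fix $\lambda>0$ and $\Gamma\ge1$. A *feasible point* consists of symmetric $N\times N$ atoms $\bar{\mathbf C}^1,\dots,\bar{\mathbf C}^M$ with $\|\bar{\mathbf C}^m\|\le\Gamma$, embeddings $\mathbf w^k$ in the probability simplex, and plans $\mathbf T^k$. RGDL minimizes

$$F_\epsilon=\sum_{k=1}^{MK}\Big(\phi_\epsilon(\mathbf U^k,\mathbf C^k,\mathbf T^k)-\lambda\|\mathbf w^k\|_2^2\Big),\qquad \mathbf U^k=\sum_m w^k_m\bar{\mathbf C}^m.\tag{2}$$

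This is the objective of Liu et al., with the norm bound of classical dictionary learning added. Without a bound the sparsity term is vacuous, since dilating the atoms about $\bar{\mathbf C}^1$ lets all embeddings approach one vertex while every $\mathbf U^k$ stays fixed.

## 3 THE RECOVERY WINDOW

**Definition 1** *A feasible point is **planted** if, after renumbering the atoms, there are maps $f_m:[\![N]\!]\to[\![n]\!]$ with fibers of equal size such that*

$$\bar C^m_{xx'}=A^m_{f_m(x)f_m(x')},\qquad w^k_{m_k}=1,\qquad T^k_{xi}=\tfrac1N\mathbb 1\{f_{m_k}(x)=i\}.$$

Thus the atoms are the templates, with each node repeated $N/n$ times, and all clusters and node correspondences are correct.

### 3.1 PROPERTIES OF THE WINDOW

Recovery starts at a radius set by the noise rate. It persists up to order $\sqrt K$, as long as this stays slightly below $\sqrt n$, and it never persists past order $\sqrt n$. The critical radius is

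$$\epsilon_*=\sqrt{vK/\kappa}=\sqrt{Kq(1-q)(1-\rho)/\rho}.$$

**Theorem 1** *W.h.p. there are radii $0<\epsilon_-<\epsilon_+<\infty$ with the following properties.*

1. *If $\epsilon_-<\epsilon<\epsilon_+$, the global minimizers of (2) are exactly the planted points. If $\epsilon\notin[\epsilon_-,\epsilon_+]$, no global minimizer has the atoms and embeddings of a planted point.*

2. *The left endpoint is*
$$\epsilon_-=\max_{m,\,i\ne j}\frac{\hat\rho^m_{ij}}{1-2\hat\rho^m_{ij}}=\frac{\rho}{1-2\rho}+o(1).$$

3. *For a constant $c_0=c_0(q,\rho)$,*
$$\min\Big\{(1-o(1))\epsilon_*,\ \frac{\sqrt n}{\log^2n}\Big\}\le\epsilon_+\le c_0\sqrt n.$$

4. *If $N/(Kn)\to\infty$, then $\epsilon_+\le(1+o(1))\epsilon_*$.*

For large atoms and $K=o(n/\log^4n)$, we therefore have $\epsilon_+=(1+o(1))\epsilon_*$. For $K\ge n^{1-o(1)}$, we have $\epsilon_+=n^{1/2+o(1)}$ at every admissible atom size.

### 3.2 WHY THE WINDOW CLOSES

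The following informal picture guides the proof. At a planted point, the adversary is indifferent about the direction in which to move an unflipped entry. Once $\epsilon\ge\epsilon_-$, this freedom lets us bound (2) from below by a least-squares problem with data $\mathbf A^{m_k}+(1+\epsilon)\boldsymbol\zeta^k$. The noise $\boldsymbol\zeta^k$ has variance close to $\kappa$ and sums to zero within each class.

Least squares favors the alignment whose class average has the largest variance. The correct alignment cancels the noise and keeps the signal, of variance $v$. A scrambled alignment erases the signal and keeps noise of variance $(1+\epsilon)^2\kappa/K$. The two are equal near $\epsilon_*$.

## 4 DICTIONARIES LEARNED OUTSIDE THE WINDOW

Outside the window, the error does not vanish as the graphs grow. We measure it by

$$\mathrm{Err}=\Big(\frac1{MK}\sum_k\mathrm{GWD}^2(\mathbf U^k,\mathbf A^{m_k})\Big)^{1/2}.$$

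**Theorem 2** *In each case below, w.h.p. the conclusion holds for every global minimizer of (2).*

1. *Fix $0\le\epsilon<\rho/(1-2\rho)$. Put $\theta=(1+2\epsilon)(1-2\rho)$ and $\boldsymbol\Psi^m=\frac12+\theta(\mathbf A^m-\frac12)$. Then*
$$\frac1{MK}\sum_k\mathrm{GWD}^2(\mathbf U^k,\boldsymbol\Psi^{m_k})=o(1),\qquad \mathrm{Err}=\rho-(1-2\rho)\epsilon+o(1).$$

2. *Fix $\beta>1$ with $q^2+\beta^2v<\Gamma^2$, and let $\epsilon=\beta\epsilon_*$. If $K=o(n/\log^4n)$ and $N/(Kn)\to\infty$, then*
$$\frac1{MK}\sum_k\|\mathbf U^k-q\|^2=\beta^2v+o(1),\qquad \mathrm{Err}\ge(\beta-1)\sqrt v-o(1).$$

**Example 1 (Ten percent of the pairs flipped)** *Let $q=\frac12$, $\rho=0.1$ and $\Gamma=2$, with $K$ and $N$ as in Theorem 2(2). Asymptotically, GDL learns entries $0.1$ and $0.9$ in place of $0$ and $1$. RGDL is exact for $0.125<\epsilon<1.5\sqrt K$. At $\epsilon=3\sqrt K$ its error is at least $\frac12$, which is the error of the constant matrix $\frac12$.*

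**Bounding the entries.** The failure at large radii needs atom entries outside $[0,1]$, so it can be prevented.

**Corollary 3** *Suppose the atom entries in (2) are restricted to $[0,1]$. Then w.h.p., for every $\epsilon>\epsilon_-$, the global minimizers are exactly the planted points.*

## 5 RELATED WORK

**Recovery with Gromov–Wasserstein losses.** Dufour et al. (2026) obtain minimax rates for estimating block models and graphons with a semi-relaxed barycenter. Díaz Martín et al. (2025) estimate barycentric coordinates for known templates. The robustness guarantees of Kong et al. (2023) and Gong et al. (2025) concern contaminated node distributions. Here the edges are corrupted, and the atoms, embeddings and plans are all unknown.

**Graph matching and averaging.** Lyzinski et al. (2016) prove that the indefinite relaxation of graph matching is exact for two sufficiently correlated graphs. Lemma 6 is a quantitative form of their argument with pairs of permutations. Vassaux and Massoulié (2025) and Even and Ganassali (2025) study when several graphs can be aligned. Josephs et al. (2021) recover a parent graph by aligning, averaging and thresholding, and Meyer (2022) relates thresholding to Fréchet means. Our thresholds describe the RGDL objective and are not information-theoretic limits.

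**Robustness and $\ell_1$ losses.** Worst-case perturbations are a known source of $\ell_1$ terms (Xu et al., 2010). The term in (1) compares a relation with a conditional mean, as in the weak Gromov–Wasserstein framework of Mroueh (2026). Ma and Fattahi (2023) show that the truth need not minimize an overparameterized $\ell_1$ loss in matrix recovery. Our proof borrows the idea of a dual certificate (Candès et al., 2011) and the multi-marginal view of barycenters (Beier et al., 2023).

## 6 CONCLUSION

RGDL removes a constant rate of edge noise exactly, within a window of radii. Too little robustness fades the atoms, and too much makes the objective fit the noise.

Our results concern global minimizers and adjacency matrices. They do not cover the iterates of a particular solver, or the heat kernels and small atoms in the experiments of Liu et al. The right endpoint also remains undetermined for $N=n$ and $K$ much smaller than $n$, where we only place it between orders $\sqrt K$ and $\sqrt n$.

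# Appendix

Sec. A proves four lemmas, and Sec. B deduces the results of the main text.

Write $\Delta_\epsilon$ for $F_\epsilon$ minus its common value at the planted points. Let $\delta=\sqrt{\log n/n}$, and write $k\sim l$ if $m_k=m_l$. Constants in $O(\cdot)$ and $\lesssim$ depend only on fixed parameters, and all estimates are uniform over feasible points. By Hoeffding's inequality, we may assume $\max_{m,i\ne j}|\hat\rho^m_{ij}-\rho|=o(1)$.

## A AUXILIARY LEMMAS

Given a feasible point, let $X$ be uniform on $[\![N]\!]$. Draw $Y_1,\dots,Y_{MK}$ independently given $X$, so that $(X,Y_k)$ has law $\mathbf T^k$. Primes denote an independent copy. For an $n\times n$ matrix $\mathbf G$, the random variable $\mathbf G[k]=G_{Y_kY'_k}$ has $L^2$ norm $\|\mathbf G\|$. The matrix $\mathbf V^k$ of (1) satisfies $\mathbf V^k[k]=\mathbb E[U^k_{XX'}\mid Y_k,Y'_k]$. Put

$$u_k=U^k_{XX'}-q,\qquad a_k=\mathbf A^{m_k}[k]-q.$$

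A family such as $u=(u_k)$ has squared norm $\sum_k\|u_k\|^2$, and $MK\times MK$ matrices act on its index.

Let $\mathbf W$ have rows $\mathbf w^k$, and let $\mathbf P$ be the orthogonal projection onto its column space. Then $\mathbf Pu=u$. Let $\mathbf P_0$ project onto the span of the class indicators. Set $Q_{kl}=\mathbb P(\{Y_k,Y'_k\}=\{Y_l,Y'_l\})$ for $k\sim l$, and $Q_{kl}=0$ otherwise. The following quantities measure the departure from a planted point:

$$r=M-\tfrac1K\operatorname{tr}(\mathbf{PQ}),\qquad r_0=M-\tfrac1K\operatorname{tr}(\mathbf P_0\mathbf Q)=\tfrac1{K^2}\sum_{k\sim l}(1-Q_{kl}),$$

$$s=M-\operatorname{tr}(\mathbf{PP}_0),\qquad \omega=\tfrac1K\sum_k(1-\|\mathbf w^k\|_2^2).$$

Since $Y'_l$ is uniform and independent of $(Y_k,Y_l)$, we have

$$\mathbb P(Y_k\ne Y_l)\le2\,\mathbb P(Y_k\ne Y_l,\ Y_k\ne Y_l')\le2(1-Q_{kl}).\tag{3}$$

**Lemma 4** *Let $\mathbf B^k$ be symmetric, with $\|\mathbf B^k-\mathbf C^k\|_\infty\le\epsilon$ and $\mathbf B^k=\mathbf C^k+\epsilon\mathbf S^{m_k}$ at the flipped entries. Put $g_k=\mathbf B^k[k]-q$. Then*

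$$\Delta_\epsilon\ge\|u-\mathbf Pg\|^2+\|(\mathbf I-\mathbf P)g\|^2-\|g-a\|^2+\lambda K\omega.$$

**Proof:** Let $\mathbf E=\mathbf B^k-\mathbf C^k$. Inserting $\epsilon\|\mathbf V^k-\mathbf C^k\|_1\ge\langle\mathbf E,\mathbf C^k-\mathbf V^k\rangle$ into (1) gives

$$\phi_\epsilon\ge\|u_k-g_k\|^2+\epsilon^2-\|\mathbf E\|^2.$$

At a planted point, $\mathbf C^k-\mathbf V^k=\mathbf S^{m_k}\odot\mathbf Z^k$. Equality then holds, and the first term is $\|\mathbf A^{m_k}-\mathbf B^k\|^2=\|a_k-g_k\|^2$. Subtract, sum over $k$, and use $\mathbf Pu=u$. ■

**Lemma 5** *We have $r_0+s\lesssim r$ and $\sqrt{r_0}\le\sqrt r+\|\mathbf P-\mathbf P_0\|_F$.*

**Proof:** Let $e_k$ be the one-hot encoding of $(m_k,\{Y_k,Y'_k\})$. These are unit vectors in $L^2$ with Gram matrix $\mathbf Q$, so $\|(\mathbf I-\mathbf P)e\|^2=Kr$ and $\|(\mathbf I-\mathbf P_0)e\|^2=Kr_0$. Each of the $M$ diagonal blocks of $\mathbf Q/K$ has trace one. Hence $0\preceq\mathbf Q\preceq K\mathbf I$, and the triangle inequality gives the second claim.

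Since $r_0,s\le M$, we may assume $r\le\frac14$ for the first claim. The $M$ largest eigenvalues of $\mathbf Q/K$ sum to at least $M-r$. Each is thus at least $\frac34$, and each block contains exactly one of them, say $\mu_m$. The mean $\bar e_m$ of the $e_k$ in class $m$ satisfies

$$\|\bar e_m\|^2=K^{-2}\sum_{m_k=m_l=m}Q_{kl}\ \ge\ K^{-2}\sum_{m_k=m_l=m}Q_{kl}^2\ \ge\ \mu_m^2\ \ge\ \tfrac12.$$

Therefore $r_0\le\sum_m(1-\mu_m^2)\le2r$. The $\bar e_m$ are orthogonal, so

$$Ks/2\le\|(\mathbf I-\mathbf P)\mathbf P_0e\|^2\le(\sqrt{Kr}+\sqrt{Kr_0})^2\le6Kr.\qquad■$$

Call a symmetric random matrix *local* if its diagonal is a constant and its entry at each pair $\{i,j\}$ is one fixed, mean-zero function of the template and flip entries at that pair.

**Lemma 6** *Consider $n^{O(1)}$ local matrices with entries $O(1)$. W.h.p. the following holds for any two of them, $\mathbf G$ and $\mathbf H$, and every coupling $(Y,\tilde Y)$ of uniform laws on $[\![n]\!]$. With $\gamma=\mathbb E\,G_{12}H_{12}$ and $t=\mathbb P(\{Y,Y'\}\ne\{\tilde Y,\tilde Y'\})$,*

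$$\langle\mathbf G,\mathbf H\rangle=\gamma+O(\delta),\qquad \mathbb E\big[G_{YY'}H_{\tilde Y\tilde Y'}\,\big|\,\mathbf G,\mathbf H\big]=\langle\mathbf G,\mathbf H\rangle-(\gamma+O(\delta))\,t.$$

**Proof:** The first claim is Hoeffding's inequality. For permutations $\pi,\pi'$ with $D\ge1$ non-fixed points in total, let

$$\Sigma=\sum_{i,j}G_{ij}\big(H_{\pi(i)\pi'(j)}-H_{ij}\big).$$

Only terms with $\{i,j\}\ne\{\pi(i),\pi'(j)\}$ contribute. Their number $D'$ is at most $nD$. Each has mean $-\gamma$, except for $O(D)$ terms that involve a diagonal entry. The variables at any one pair enter at most four terms. There are at most $(2n^2)^D$ choices of $(\pi,\pi')$, so the bounded differences inequality and a union bound give, for all of them,

$$\Sigma=-\gamma D'+O\big(\sqrt{nD\cdot D\log n}\big)=-\gamma D'+O(n\delta D).$$

By Birkhoff's theorem, we may write $\tilde Y=\pi(Y)$ with $\pi$ random and independent of $Y$. Average over two independent copies of $\pi$ and divide by $n^2$. Here $\mathbb ED'=n^2t$, and $\mathbb ED\le4nt$ as in (3). ■

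Define

$$\zeta^k_{ij}=S^{m_k}_{ij}\,\frac{Z^k_{ij}-\hat\rho^{m_k}_{ij}}{1-\hat\rho^{m_k}_{ij}},\qquad z_k=\boldsymbol\zeta^k[k],$$

with $\zeta^k_{ij}=0$ if $\hat\rho^{m_k}_{ij}>\frac12$. These matrices have entries in $[-1,1]$, sum to zero in each class, and have mean zero given the templates. Lemma 6 gives, for all $k,l$,

$$\langle a_k,a_l\rangle=vQ_{kl}+O(\delta),\qquad\langle a_k,z_l\rangle=O(\delta),\tag{4}$$

and, for $k\sim l$,

$$\|a_k-a_l\|^2=(2v+O(\delta))(1-Q_{kl}),\qquad\langle a_k-a_l,z_k\rangle=O(\delta)(1-Q_{kl}).\tag{5}$$

The next lemma treats all the plans jointly, which allows radii close to $\sqrt n$.

**Lemma 7** *Fix $\eta>0$. W.h.p., for all plans and all unit vectors $\mathbf x\in\mathbb R^{MK}$,*

$$\Big\|\sum_kx_kz_k\Big\|^2\le(1+\eta)\kappa\,\mathbf x^\top(\mathbf I-\mathbf Q/K)\mathbf x+O\Big(\frac{\log^3n}{n}\Big)\Big(Kr_0+1+\frac Kn\Big).$$

*If $\mathbf x$ is a normalized class indicator, the terms $1+K/n$ can be omitted.*

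**Proof:** We use the following standard consequence of the convex-distance inequality for independent permutations (Talagrand, 1995; McDiarmid, 2002). Let $\xi$ be a concatenation of independent uniform rearrangements of fixed vectors with entries in $[-1,1]$. If $\Phi$ is convex and $1$-Lipschitz for the Euclidean norm, then $\mathbb P(\Phi(\xi)>\mathbb E\Phi(\xi)+t)\le c_1e^{-c_2t^2}$ for $t>0$, with absolute constants $c_1,c_2>0$.

**(i) Variance.** Condition on the templates and on all $\hat\rho^m_{ij}$. The vectors $(\zeta^k_{ij})_{k:m_k=m}$, indexed by $m$ and $i<j$, are then independent uniform rearrangements. Each has mean zero and covariance $(\kappa+o(1))(\mathbf I-\mathbf{11}^\top/K)$. For tuples $y,y'\in[\![n]\!]^{MK}$, group the indices $k$ by their class and by the set $\{y_k,y'_k\}$. This gives

$$\mathbb E\Big(\sum_kx_k\zeta^k_{y_ky'_k}\Big)^2\le(\kappa+o(1))\,\psi(y,y'),$$

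where

$$\psi(y,y')=1-\frac1K\sum_{k\sim l}x_kx_l\,\mathbb 1\big\{\{y_k,y'_k\}=\{y_l,y'_l\}\big\}.$$

Groups with $y_k=y'_k$ contribute zero on the left and a nonnegative amount on the right.

**(ii) Union bound.** A *configuration* consists of a reference index $k_m$ in each class and $2n$ tuples $y^1,\dots,y^n,y'^1,\dots,y'^n$ with $y^i_{k_1}=y'^i_{k_1}=i$. Let $D$ count the coordinates, over all tuples, that differ from the reference coordinate of their class in the same tuple. Let $\mu$ be the largest number of tuples that share a label in a given coordinate. The function

$$\Phi=\Big(\sum_{i,j}\Big(\sum_kx_k\zeta^k_{y^i_ky'^j_k}\Big)^2\Big)^{1/2}$$

is convex in the noise, and it is $\sqrt2\mu$-Lipschitz by Cauchy–Schwarz.

There are at most $K^Mn^{2nM}(2MKn^2)^D$ configurations with a given $D$. Restrict $\mathbf x$ to a $1/(Kn)$-net of size $e^{O(K\log n)}$. By concentration and (i), w.h.p. every configuration and every net point satisfy

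$$\Phi^2\le(1+\eta)\kappa\sum_{i,j}\psi(y^i,y'^j)+O\big(\mu^2(D+n+K)\log n\big).\tag{6}$$

**(iii) From configurations to plans.** Fix data satisfying (6), and take any plans. By (3) and averaging, we can choose the references so that $\sum_k\mathbb P(Y_k\ne Y_{k_{m_k}})\le2Kr_0$. Draw all tuples independently, taking $y^i$ and $y'^i$ from the law of $(Y_k)_k$ given $Y_{k_1}=i$. Then

$$\mathbb E\Phi^2=n^2\Big\|\sum_kx_kz_k\Big\|^2,\qquad\mathbb E\sum_{i,j}\psi=n^2\mathbf x^\top(\mathbf I-\mathbf Q/K)\mathbf x,\qquad\mathbb ED\le4nKr_0.$$

Each label count is a sum of independent indicators with total mean $2$. Hence $\mathbb P(\mu\ge j)\le MKn\,2^j/j!$ and $\mathbb E(1+\mu)^2\lesssim\log^2n$. Removing one tuple lowers $\mu$ by at most one and leaves a quantity independent of that tuple. Thus $\mathbb E\mu^2D\le\mathbb E(1+\mu)^2\,\mathbb ED$.

Taking expectations in (6) proves the claim on the net. Both quadratic forms in $\mathbf x$ have norm $O(K)$, so passing to all unit vectors costs $O(1/n)$.

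For a class indicator, run the argument on that class alone. No net is needed, and there are $e^{O(D\log n)}$ configurations for each $D\ge1$. When $D=0$ we have $\Phi=0$, because the noise sums to zero. So (6) holds with $D$ in place of $D+n+K$. ■

## B OMITTED PROOFS

Theorem 1 rests on one recovery result and two constructions.

**Proposition 8** *Fix $\eta\in(0,1)$, and define $\epsilon_-$ by the formula in Theorem 1(2). W.h.p., whenever $\epsilon_-\le\epsilon\le\min\{(1-\eta)\epsilon_*,\sqrt n/\log^2n\}$, every feasible point with $\Delta_\epsilon\le0$ is planted.*

**Proof:** **(i) The certificate.** Put $b=1+\epsilon$ and $\mathbf B^k=\mathbf A^{m_k}+b\boldsymbol\zeta^k$. At flipped entries, $\mathbf B^k-\mathbf C^k=\epsilon\mathbf S^{m_k}$. At the other entries, its absolute value is $b\hat\rho/(1-\hat\rho)$, which is at most $\epsilon$ because $\epsilon\ge\epsilon_-$. Lemma 4 with $g=a+bz$ gives

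$$0\ge\|u-\mathbf Pg\|^2+\|(\mathbf I-\mathbf P)a\|^2+2b\langle(\mathbf I-\mathbf P)a,z\rangle-b^2\|\mathbf Pz\|^2+\lambda K\omega.$$

By (5),

$$\|(\mathbf I-\mathbf P_0)a\|^2=\tfrac1{2K}\sum_{k\sim l}\|a_k-a_l\|^2=(v+O(\delta))Kr_0,$$

$$\langle(\mathbf I-\mathbf P_0)a,z\rangle=\tfrac1K\sum_{k\sim l}\langle a_k-a_l,z_k\rangle=O(\delta)Kr_0.$$

Let $d=K^{-1}\sum_{k,l}|(\mathbf P-\mathbf P_0)_{kl}|$, so that $d\le M\|\mathbf P-\mathbf P_0\|_F\lesssim1$. Use (4) to replace $\mathbf P_0$ by $\mathbf P$. By Lemma 5, the two expressions become $vKr$ and $0$, up to errors $O(\delta K)(r+d)$. Since $b\delta=o(1)$,

$$\|u-\mathbf Pg\|^2+vKr+\lambda K\omega\le b^2\|\mathbf Pz\|^2+o(K)(r+d).\tag{7}$$

Put $\sigma^2=(1+\eta)\kappa b^2$. For large $n$ we have $\sigma^2\le(1-\eta)vK$, and $b^2\log^3n/n=o(1)$. Apply Lemma 7 to an orthonormal basis of the range of $\mathbf P$, to the class indicators, and to the rows of $\mathbf P-\mathbf P_0$. This gives

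$$b^2\|\mathbf Pz\|^2\le\sigma^2r+o(Kr+1+K/n),\tag{8}$$

$$b^2\|\mathbf P_0z\|^2\le(\sigma^2+o(K))r_0,\qquad b^2\|(\mathbf P-\mathbf P_0)z\|^2\le(\sigma^2+o(K))\|\mathbf P-\mathbf P_0\|_F^2.\tag{9}$$

**(ii) Approximate recovery.** By (7) and (8), $r+\omega=o(1)$ and $\|u-\mathbf Pg\|^2=o(K)$. Since $u-a=(u-\mathbf Pg)-(\mathbf I-\mathbf P)a+b\mathbf Pz$, we also get $\|u-a\|^2=o(K)$.

Let $\hat m_k$ index a largest entry of $\mathbf w^k$. Then $1-w^k_{\hat m_k}\le1-\|\mathbf w^k\|_2^2$, and so

$$\|\mathbf U^k-\bar{\mathbf C}^{\hat m_k}\|\le2\Gamma(1-\|\mathbf w^k\|_2^2).$$

Hence, for all but $o(K)$ indices, $a_k+q$ is within $\sqrt v/2$ of $\bar C^{\hat m_k}_{XX'}$ in $L^2$. By (4), $\|a_k-a_l\|^2=2v+o(1)$ across classes, so such indices in different classes use different atoms. There are $M$ classes and $M$ atoms. After renumbering, $\hat m_k=m_k$ for all but $o(K)$ indices. With $h_k=1-w^k_{m_k}$ and $h=K^{-1}\sum_kh_k$, it follows that $h=o(1)$.

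**(iii) The embeddings.** We now have $\mathbf W^\top\mathbf W=K(\mathbf I+O(h))$. The formula $\mathbf P=\mathbf W(\mathbf W^\top\mathbf W)^{-1}\mathbf W^\top$ gives $|(\mathbf P-\mathbf P_0)_{kl}|\lesssim(h_k+h_l+h)/K$. Therefore

$$d\lesssim h,\qquad\|\mathbf P-\mathbf P_0\|_F^2\lesssim\tfrac1K\sum_kh_k^2\le h\max_kh_k.\tag{10}$$

Next, $\|(\mathbf I-\mathbf P_0)\mathbf W\|_F^2\le\|(\mathbf I-\mathbf P_0)\mathbf P\|_F^2\|\mathbf W\|_F^2\le sMK$. The $(k,m_k)$ entry of $(\mathbf I-\mathbf P_0)\mathbf W$ is the class mean of the $h_l$ minus $h_k$. These class means sum to $h$, so $K^{-1}\sum_kh_k^2\le Ms+h^2$.

Since $h_k(1-h_k)\le1-\|\mathbf w^k\|_2^2$, we obtain $h\le\omega+Ms+h^2$. With $h=o(1)$ and Lemma 5, this yields

$$d\lesssim h\lesssim r+\omega.\tag{11}$$

**(iv) Exact recovery.** We claim that $\sigma^2\|\mathbf P-\mathbf P_0\|_F^2=o(K)h$. If $K>n$, then $\sigma^2=o(K)$ and (10) suffices. If $K\le n$, then (7), (8) and (11) give $K(r+\omega)=o(1)$. Thus $\max_kh_k\le Kh=o(1)$, and (10) again suffices.

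By (9) and Lemma 5,

$$b\|\mathbf Pz\|\le\big(\sigma+o(\sqrt K)\big)\big(\sqrt r+2\|\mathbf P-\mathbf P_0\|_F\big).$$

Hence $b^2\|\mathbf Pz\|^2\le\sigma^2r+o(K)(r+\omega)$, and (7) becomes

$$\|u-\mathbf Pg\|^2+\eta vKr+\lambda K\omega\le o(K)(r+\omega).$$

This forces $r=\omega=0$ and $u=\mathbf Pg$. Then $h=r_0=0$ and $\mathbf P=\mathbf P_0$. By (3), the $Y_k$ of class $m$ coincide almost surely. They are conditionally independent given $X$, so they equal a function $f_m(X)$. Finally, $\mathbf P_0z=0$ and $\mathbf P_0a=a$ give $u=a$. The point is planted. ■

**Proposition 9** *There is a constant $c_0$ such that w.h.p. some feasible point has $\Delta_\epsilon<0$ at $\epsilon=c_0\sqrt n$.*

**Proof:** We may take $N=n$, since nodes can be repeated. We perturb one class of a planted point and drop its class index. Write $\mathbf C^k-\mathbf A=\boldsymbol\Xi^0+\boldsymbol\Xi^k$, where $\boldsymbol\Xi^0=\mathbb E[\mathbf C^k-\mathbf A\mid\mathbf A]$. Let $\mathbf J=\mathbf{11}^\top/n$.

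**(i) Encoding the noise in the plans.** We find a constant $L$ and matrices $\mathbf X^k$ with zero row and column sums such that, w.h.p.,

$$\|\mathbf X^k\|_\infty\le L/\sqrt n,\qquad\tfrac1K\sum_k\|\mathbf X^k\mathbf A-\boldsymbol\Xi^k\|\le\rho/2.\tag{12}$$

Put $\hat{\mathbf A}=\mathbf A-q$ and fix $\gamma>0$. W.h.p. its operator norm is $O(\sqrt n)$ (Füredi and Komlós, 1981). By the semicircle law (Wigner, 1958), w.h.p. only $O(\gamma n)$ of its eigenvalues lie in $(-\gamma\sqrt n,\gamma\sqrt n)$. Condition on such an $\mathbf A$. Let $\hat{\mathbf A}^\dagger$ vanish on those eigenspaces and invert $\hat{\mathbf A}$ on the others, and set $\mathbf X_0=\boldsymbol\Xi^k\hat{\mathbf A}^\dagger$.

Each row of the symmetric matrix $\boldsymbol\Xi^k$ has independent centered entries in $[-1,1]$. Therefore

$$\mathbb E\|\mathbf X_0\hat{\mathbf A}-\boldsymbol\Xi^k\|^2\lesssim\gamma,\qquad\mathbb E(X_0)_{ij}^4\le\frac3{\gamma^4n^2},\qquad\mathbb E\|\mathbf J\mathbf X_0\|_F^2+\mathbb E\|\mathbf X_0\mathbf J\|_F^2\le\frac2{\gamma^2}.$$

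Obtain $\mathbf X_1$ from $\mathbf X_0$ by zeroing the entries larger than $L/(4\sqrt n)$ in absolute value. The fourth moment bound gives $\mathbb E\|\mathbf X_1-\mathbf X_0\|_F^2\le48n/(\gamma^4L^2)$.

Set $\mathbf X^k=(\mathbf I-\mathbf J)\mathbf X_1(\mathbf I-\mathbf J)$. It has the required sums and entry bound, and $\mathbf X^k\mathbf A=\mathbf X^k\hat{\mathbf A}$. Combining the estimates,

$$\mathbb E\|\mathbf X^k\mathbf A-\boldsymbol\Xi^k\|^2\lesssim\gamma+\gamma^{-4}L^{-2}+\gamma^{-2}/n.$$

Choose $\gamma$ small and then $L$ large, so that this expectation is at most $\rho^2/16$. The $K$ errors are independent given $\mathbf A$, so Chebyshev's inequality proves (12).

**(ii) A descent direction.** For small $\tau>0$, let $\tau'=\tau/(L\sqrt n)$. The matrices $\mathbf R^k=(1-\tau)\mathbf I+\tau\mathbf J+\tau'\mathbf X^k$ are doubly stochastic. Use the plans $(\mathbf R^k)^\top/n$ and the atom

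$$\bar{\mathbf C}=\mathbf A+\tau(2\mathbf A-\mathbf{JA}-\mathbf{AJ})+2\tau'\boldsymbol\Xi^0.$$

It is feasible for small $\tau$, since $\|\mathbf A\|<1$. Let $\mathbf H^k$ be the symmetric part of $\mathbf X^k\mathbf A-\boldsymbol\Xi^k$. For fixed $n$ and $\tau\to0$,

$$\mathbf V^k=\mathbf R^k\bar{\mathbf C}(\mathbf R^k)^\top=\mathbf A+2\tau'(\mathbf C^k-\mathbf A+\mathbf H^k)+O(\tau^2).$$

The class average of $\|\mathbf C^k-\mathbf A\|_1$ is $\rho+o(1)$. By (12), the class average of $\|\mathbf V^k-\mathbf C^k\|_1$ decreases by at least $\rho\tau'/2-O(\tau^2)$. The class average of $\phi_0$ changes by $O(\tau)$, with a constant independent of $n$. By (1),

$$\limsup_{\tau\to0}\frac{\Delta_\epsilon}{K\tau}\le O(1)-\frac{\epsilon\rho}{L\sqrt n},$$

which is negative when $c_0$ is large. ■

**Proposition 10** *Fix $\beta>1$ with $q^2+\beta^2v<\Gamma^2$. If $N/(Kn)\to\infty$ and $\epsilon=\beta\epsilon_*$, then w.h.p. some feasible point has $\Delta_\epsilon\le-MK\big((\beta-1)^2v-o(1)\big)$.*

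**Proof:** We use planted embeddings and build each atom separately, dropping the class index. Let $\tilde{\mathbf C}$ be the class average of the $\mathbf C^k$, and let $\mathbf G^k=\mathbf C^k-\tilde{\mathbf C}$. Then $\sum_k\mathbf G^k=0$ and $K^{-1}\sum_k\|\mathbf G^k\|^2=\rho(1-\rho)+o(1)$. By Hoeffding's inequality, w.h.p. all row means of all $\mathbf G^k$ are $O(\delta)$. Fix such data.

**(i) Construction.** Split the atom into $L=N/n$ layers of $n$ nodes. Call $\alpha L=\lfloor L/\sqrt\beta\rfloor$ of the layers *aligned*, so that $\alpha^{-2}=\beta+o(1)$. Plan $k$ sends node $x=(\ell,i)$ to $Y_k(x)=\pi_{k\ell}(i)$. Here $\pi_{k\ell}$ is the identity on aligned layers and an independent uniform permutation on the others.

Put $\chi=\epsilon/((1-\rho)K)=o(1)$ and $\tau=(1-\alpha^2)\chi$. For $x=(\ell,i)$ and $x'=(\ell',j)$, define

$$\bar C_{xx'}-q=\begin{cases}\alpha^{-2}\big(\mathbf A-q+\tau(\tilde{\mathbf C}-\mathbf A)\big)_{ij},&\text{if both layers are aligned},\\ \chi\sum_lG^l_{Y_l(x)Y_l(x')},&\text{otherwise}.\end{cases}$$

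The layer of $X$ is independent of $Y_k$, so

$$\mathbf V^k=\mathbf A+\tau(\mathbf C^k-\mathbf A)+\chi\mathbf H^k,\qquad H^k_{ij}=\sum_{l\ne k}\frac1{L^2}\sum_{\ell,\ell'}G^l_{\pi_{l\ell}\pi_{k\ell}^{-1}(i),\ \pi_{l\ell'}\pi_{k\ell'}^{-1}(j)}.$$

The inner sum runs over the pairs of layers that are not both aligned.

**(ii) The interference is small.** Condition on the permutations of graph $k$. The $K-1$ outer summands are independent. Changing one permutation changes a summand by $O(1/L)$, so each has variance $O(1/L)$ by the Efron–Stein inequality.

Their means are one common linear functional applied to the $\mathbf G^l$. This functional is a combination of row means with total weight $O(1)$. Since $\sum_{l\ne k}\mathbf G^l=-\mathbf G^k$, the means sum to $O(\delta)$. Thus $\mathbb E\|\mathbf H^k\|^2\lesssim K/L+\delta^2=o(1)$. Fix permutations with $K^{-1}\sum_k\|\mathbf H^k\|^2=o(1)$.

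**(iii) The objective.** We have $\chi^2K=\beta^2v/(\rho(1-\rho))$ and $\epsilon\chi=\beta^2v/\rho$. Hence

$$\|\bar{\mathbf C}-q\|^2=\beta v+o(1)+\chi^2\sum_k\big\langle\mathbf G^k,(1-\alpha^2)\mathbf G^k+\mathbf H^k\big\rangle=\beta^2v+o(1).$$

The mean entry of $\bar{\mathbf C}$ equals that of each $\mathbf V^k$, so it is $q+o(1)$ and the atom is feasible.

On average over $k$, $\|\mathbf V^k-\mathbf A\|=o(1)$, so $\phi_0$ increases by $(\beta^2-1)v+o(1)$. The $\ell_1$ term in (1) decreases on average by at least $2\epsilon\tau\rho-o(1)=2\beta(\beta-1)v-o(1)$. The net change per graph is at most $-(\beta-1)^2v+o(1)$. ■

**Proof of Theorem 1:** By (1), $\Delta_\epsilon$ is affine in $\epsilon$ at each feasible point. Hence

$$\mathcal I=\{\epsilon\ge0:\Delta_\epsilon\ge0\text{ at all feasible points}\}$$

is a closed interval. It contains the range in Proposition 8, and Proposition 9 bounds its right endpoint $\epsilon_+$. Letting $\eta\to0$ proves item 3. Since $q^2+v=q<\Gamma^2$, Proposition 10 applies to all $\beta>1$ close to one, which proves item 4.

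Suppose $\epsilon<\hat\rho/(1-2\hat\rho)$, where $\hat\rho=\hat\rho^m_{ij}$. At a planted point, move the atom entries that represent this pair by $\tau S^m_{ij}$. Then

$$\Delta_\epsilon=\frac{2K}{n^2}\Big(\tau^2+2\tau\big(\epsilon(1-2\hat\rho)-\hat\rho\big)\Big),$$

which is negative for small $\tau>0$. So the left endpoint of $\mathcal I$ is $\epsilon_-$, proving item 2.

If a point has $\Delta_\epsilon=0$ at an interior radius of $\mathcal I$, then this affine function, being nonnegative on $\mathcal I$, vanishes identically. Proposition 8 shows that the point is planted.

Finally, take planted atoms and embeddings with arbitrary plans. All entries of $\mathbf U^k$ and $\mathbf C^k$ are $0$ or $1$, so $\phi_\epsilon=(1+2\epsilon)\phi_0+\epsilon^2$. Apply Lemma 6 to $\mathbf A^{m_k}-q$ and $\mathbf C^k-\mathbb EC^k_{12}$, for which $\gamma=(1-2\rho)v>0$. It shows that the planted plan minimizes $\phi_0$. Such a point has $\Delta_\epsilon\ge0$, so it is not a minimizer when $\epsilon\notin\mathcal I$. This proves item 1. ■

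**Proof of Theorem 2:** Both parts use bounded local matrices $\boldsymbol\nu^k$ that, given the templates, are independent and centered off the diagonal. Put $\nu_k=\boldsymbol\nu^k[k]$. By Lemma 6, $\langle a_k,\nu_k\rangle=O(\delta)$ and $\langle\nu_k,\nu_l\rangle=O(\delta)$ for $k\ne l$. Thus

$$\langle a,\nu\rangle=o(K),\qquad\|\mathbf P\nu\|^2\lesssim1+K\delta=o(K).\tag{13}$$

We also use the triangle inequality in $L^2$, which gives, for every scalar $c$,

$$\mathrm{GWD}(\mathbf U,\mathbf A)\ge\big|\,\|\mathbf U-c\|-\|\mathbf A-c\|\,\big|.\tag{14}$$

**(i)** Write $\mathbf C^k+\epsilon(2\mathbf C^k-1)=\boldsymbol\Psi^{m_k}+\boldsymbol\nu^k$, and let $\psi_k=\boldsymbol\Psi^{m_k}[k]-q$. This perturbation is admissible, so $\phi_\epsilon\ge\|u_k-\psi_k-\nu_k\|^2$. Equality holds for the atoms $\boldsymbol\Psi^m$ with planted embeddings and plans, because their entries lie in $[0,1]$.

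Comparing a minimizer with that point gives $\|u-\psi\|^2\le2\langle u-\psi,\nu\rangle$. Now $\psi$ is $\theta a$ plus a constant family. Both $u$ and constant families are fixed by $\mathbf P$ and have norm $O(\sqrt K)$. By (13), $\|u-\psi\|^2=o(K)$, which is the first claim.

The plans $\mathbf T^k$ give $\mathrm{Err}\le(1-\theta)/2+o(1)$, and (14) with $c=\frac12$ gives the matching lower bound. Finally, $(1-\theta)/2=\rho-(1-2\rho)\epsilon$.

**(ii)** Let $b=1+\epsilon$ and

$$\mathbf B^k=\mathbf A^{m_k}+b\boldsymbol\zeta^k+\frac{\beta-1}{1-\rho}(\mathbf A^{m_k}-q)\odot(1-\mathbf Z^k).$$

The last term vanishes at flipped entries. Elsewhere, $|B^k_{ij}-C^k_{ij}|\le(\kappa+o(1))b+O(1)\le\epsilon$, since $\kappa<1$ and $\epsilon\to\infty$. So Lemma 4 applies, with

$$g=\beta a+bz+\nu,\qquad\boldsymbol\nu^k=\frac{\beta-1}{1-\rho}(\mathbf A^{m_k}-q)\odot(\rho-\mathbf Z^k).$$

By (4) and (13), $\|g\|^2-\|g-a\|^2=MK(2\beta-1)v+o(K)$. Lemma 4 and Proposition 10 then show that a minimizer satisfies

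$$\|u-\mathbf Pg\|^2+MK\beta^2v-\|\mathbf Pg\|^2\le o(K).\tag{15}$$

By (4), $\|\mathbf Pa\|^2=vK(M-r)+o(K)$ and $b\langle\mathbf Pa,z\rangle=o(K)$. Lemma 7, with $\eta\to0$, gives $b^2\|\mathbf Pz\|^2\le\beta^2vKr+o(K)$. Together with (13), these yield $\|\mathbf Pg\|^2\le MK\beta^2v+o(K)$.

Now (15) forces $\|u-\mathbf Pg\|^2=o(K)$ and $\|\mathbf Pg\|^2=MK\beta^2v+o(K)$. Hence $\|u\|^2=MK\beta^2v+o(K)$. The bound on $\mathrm{Err}$ follows from (14) with $c=q$ and Minkowski's inequality. ■

**Proof of Corollary 3:** By (1), $\Delta_\epsilon=\Delta_0+2\epsilon\Lambda$, where

$$\Lambda=\sum_k\big(\|\mathbf V^k-\mathbf C^k\|_1-\|\mathbf A^{m_k}-\mathbf C^k\|_1\big).$$

For $V\in[0,1]$ and $C\in\{0,1\}$, we have $|V-C|=V+C-2VC$. So for fixed plans, $\Lambda$ is affine in the atoms and in the embeddings separately. Its minimum is therefore attained at atoms with entries in $\{0,1\}$ and embeddings at vertices of the simplex.

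At such a point $\Delta_\epsilon=(1+2\epsilon)\Lambda$, and Theorem 1 at any radius in the window gives $\Lambda\ge0$. Hence $\Lambda\ge0$ on the whole restricted set, and $\Delta_\epsilon$ is nondecreasing in $\epsilon$ there. At a non-planted point it is positive throughout $(\epsilon_-,\epsilon_+)$, so it is positive for every $\epsilon>\epsilon_-$. ■
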